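\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[T1]{fontenc}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ri}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Real}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Spurious Peaks and Global Convergence of a Greedy Subspace Method for $\cL_\infty$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The greedy subspace method of Aliyev, Benner, Mengi, Schwerdtner and Voigt estimates the $\cL_\infty$-norm of a transfer function $H$ by maximizing a rational interpolant and interpolating again at the maximizer. It is regarded as a local method. We ask whether spurious peaks of the interpolants can mislead it forever. We work in exact arithmetic, without a stopping test, and treat a repeated frequency as a multiple node. For one input and one output, the best of the first $r+1$ sampled values misses the global maximum by at most $(\log r)^{O(r)}$ times the error of best rational approximation of degree $r$ near the frequency range. The range may be a bounded band, or the whole axis if $H$ is analytic and zero at infinity. Nothing is assumed about the interpolants or the starting point. When this approximation error decays fast enough, as for all meromorphic functions of finite order on a band, the method converges globally and superexponentially, although our constants are very large. For two inputs and two outputs no such bound exists. Every sequence of distinct frequencies is generated by some stable infinite-dimensional system that is arbitrarily close to $\diag(1/(s+1),0)$ and whose rational approximation errors decay as fast as we please.
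\end{abstract}

\section{Introduction}
Let
\begin{equation}\label{eq:H}
 H(s)=C D(s)^{-1}B,\qquad D(s)=sE-A,
\end{equation}
be the transfer function of a descriptor system of large or infinite order $n$. Write $\sigma(\omega):=\|H(\ri\omega)\|_2$ and, for a closed interval $\cI\subseteq\R$,
\[
 \|H\|_{\cI}:=\sup_{\omega\in\cI}\sigma(\omega).
\]
The choice $\cI=\R$ gives the $\cL_\infty$-norm. The subspace method of \cite{ABMSV} approximates this number as follows. Given frequencies $\omega_1,\dots,\omega_r$, a two-sided projection yields a reduced function $H_r$ that matches $H$ and its derivative at $\ri\omega_1,\dots,\ri\omega_r$. The next frequency $\omega_{r+1}$ is a global maximizer of $\|H_r(\ri\,\cdot)\|_2$. This paper is about what the iteration does when it is not assumed to converge.

\subsection{Motivation}
Two things can go wrong. First, the iterates may settle on a peak of $\sigma$ that is not the highest. An example is shown in \cite[Section 4.4]{ABMSV}. But the method forgets nothing, and data that accumulate at one point determine an analytic function everywhere. So it is not clear that a lower peak can hold the iteration for good.

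Second, a rational interpolant can have a pole near the axis where $H$ has none. The resulting \emph{spurious peak} may be extremely narrow, and for most uses of a reduced model it does little harm. The greedy rule, however, goes straight to it. The next interpolant may have a new spurious peak, and so on. The analysis in \cite[Section 3]{ABMSV} avoids this by assuming uniform bounds on the derivatives of the $H_r$.

We therefore ask whether the method can chase spurious peaks forever. For a scalar function of order $n$ the interpolant is exact after $n$ steps, so a meaningful answer has to be independent of $n$.

\subsection{Literature}
The level-set methods \cite{BB,BS} converge globally, but solve eigenvalue problems of size $2n$. The convergence theorem of \cite{ABMSV} is local. So is that of the parametric extension \cite{ABMV}, which assumes that the projected pencils stay away from singularity. A version that uses only samples of $H$ and $H'$ appears in \cite{SV}. In \cite{SMV} global optimality is checked by a separate large eigenvalue computation. Subspace methods that minimize the largest eigenvalue of a Hermitian matrix function do converge globally \cite{KMMM}. The reason is a monotonicity property that two-sided projections lack. Greedy reduced basis methods admit a priori bounds by Kolmogorov widths \cite{Buffa,Binev}, but these rest on a stable Galerkin projection and on sampling where the \emph{error} is large.

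For scalar $H$ the reduced functions are multipoint Pad\'e approximants. The Nuttall--Pommerenke theorem \cite{Nut,Pom} and its multipoint versions give convergence in capacity for meromorphic functions. This does not help here, since the greedy rule may always pick a point of the exceptional set. The full sequence can diverge even for entire functions \cite{Wal,Lub83}. Whether a subsequence converges uniformly is a question of Baker--Gammel--Wills type, and for functions meromorphic in a disc the answer is negative \cite{Lub03,Bus}. The closest positive results that we know are due to Lubinsky. They give uniformly convergent subsequences of multipoint approximants for entire functions under an exact interpolation hypothesis \cite{Lub18}, and for a residual set of entire functions \cite{Lub19}. Other results assume that an associated tridiagonal pencil is bounded \cite{BDZ}. We know of no bound for the best of the first $r$ interpolants that holds for every analytic function and every sequence of nodes.

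\subsection{Contributions and Outline}
The answer depends on the number of inputs and outputs.

Section~\ref{sec:method} describes the iteration for scalar $H$. It agrees with that of \cite{ABMSV} as long as the frequencies are distinct and the projected pencils are regular. In Section~\ref{sec:global} we prove that, in exact arithmetic and from any starting point,
\[
 \|H\|_{\cI}-\max_{j\le r+1}\sigma(\omega_j)\;\le\;2\left(\frac{2\log(r+2)}{\alpha}\right)^{cr}\varepsilon_r .
\]
Here $\cI$ is bounded, or $\cI=\R$ and $H$ is analytic and zero at infinity. The number $\alpha$ is the width of a neighborhood of the (rescaled) frequency range in which $H$ is analytic, $\varepsilon_r$ is at most the error of best rational approximation of degree $r$ there, and $c$ is a large absolute constant. The bound follows from a theorem on rational interpolation at arbitrary nested nodes (Theorem~\ref{thm:near}). It gives rates independent of $n$ when the singular values of the shifted and inverted pencil decay algebraically. It also covers delay systems on a band, if the interpolants are built from samples of $H$.

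In Section~\ref{sec:limits} we show that with two inputs and two outputs the method of \cite{ABMSV} can follow any prescribed sequence of distinct frequencies, however fast the rational approximation errors decay. The two channels take turns in producing spurious peaks. The statement is modeled on the ``any convergence curve is possible'' theorem for GMRES \cite{GPS}. The same construction shows that in the scalar case the best iterate cannot be replaced by the last one.

\section{The Method}\label{sec:method}
In this section and the next, $H$ is scalar. Let $f$ be analytic at nodes $z_1,z_2,\dots$, which need not be distinct, and put $\Pi_k(z):=\prod_{j\le k}(z-z_j)^2$. There are polynomials $P_k,Q_k$, not both zero, such that
\begin{equation}\label{eq:pade}
 \deg P_k\le k-1,\qquad \deg Q_k\le k,\qquad \frac{Q_kf-P_k}{\Pi_k}\ \text{is analytic at the nodes},
\end{equation}
because these are $2k$ homogeneous conditions on $2k+1$ unknowns. Counting zeros shows that $Q_k\not\equiv0$ and that $R_k:=P_k/Q_k$ does not depend on the solution chosen. We call $R_k$ the \emph{$k$-th interpolant} of $f$. In particular $R_0=0$.

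\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE a scalar function $H$ analytic near $\ri\cI$, and any $\omega_1\in\cI$.
\FOR{$r=1,2,\dots$}
\STATE $H_r\gets$ the $r$-th interpolant of $H$ at the nodes $\ri\omega_1,\dots,\ri\omega_r$.
\STATE $\omega_{r+1}\gets$ any maximizer of $|H_r(\ri\omega)|$ over $\omega\in\cI$ (a pole counts as one).
\STATE Report $\max_{j\le r+1}\sigma(\omega_j)$.
\ENDFOR
\end{algorithmic}
\caption{The greedy method for one input and one output}\label{alg}
\end{algorithm}

The following well-known fact \cite{Grimme} identifies Algorithm~\ref{alg} with the projection method. We include a proof that allows the projected pencil to be singular at a node. The coefficients in \eqref{eq:H} may be matrices or bounded Hilbert space operators. Let $D$ be invertible at $s_j:=\ri\omega_j$, and define
\begin{align*}
 v_1&:=D(s_1)^{-1}B,& v_{j+1}&:=D(s_{j+1})^{-1}Ev_j,\\
 w_1^*&:=CD(s_1)^{-1},& w_{j+1}^*&:=w_j^*ED(s_{j+1})^{-1}.
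\end{align*}

\begin{lemma}\label{lem:proj}
Let $V=[v_1\,\cdots\,v_r]$ and $W=[w_1\,\cdots\,w_r]$.
\begin{enumerate}
\item[\bf (i)] If $s_1,\dots,s_r$ are distinct, then the ranges of $V$ and $W$ are spanned by the vectors $D(s_j)^{-1}B$ and $(CD(s_j)^{-1})^*$, respectively.
\item[\bf (ii)] If $\det(W^*D(s)V)\not\equiv0$, then $CV(W^*D(s)V)^{-1}W^*B=H_r(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $v(s):=D(s)^{-1}B$, $w(s)^*:=CD(s)^{-1}$ and $\pi_j(s):=\prod_{i\le j}(s_i-s)$. Repeated use of the resolvent identity gives
\[
 v(s)=\sum_{j=1}^r\pi_{j-1}(s)v_j+\pi_r(s)D(s)^{-1}Ev_r,
\]
and likewise for $w(s)^*$. Evaluation at $s_1,\dots,s_r$ proves (i). With $Q:=\det(W^*DV)$ and $P:=CV\adj(W^*DV)W^*B$ we have
\[
 QH-P=\det\big([W\ \ w(s)]^*D(s)[V\ \ v(s)]\big).
\]
Column operations extract a factor $\pi_r$ from the last column, and row operations extract another from the last row. So $P,Q$ satisfy \eqref{eq:pade}.
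\end{proof}

The subspaces in (i) are those of \cite[Algorithm 1]{ABMSV}. If a frequency is repeated exactly, that algorithm stops making progress, whereas the recurrence above supplies the next rational Krylov vector. Algorithm~\ref{alg} also makes sense without a realization \eqref{eq:H}. It can then be carried out with Loewner matrices \cite{MA,SV}.

We treat two settings, and map each to a compact connected subset $Z$ of the closed unit disc with $0\in Z$.
\begin{enumerate}
\item[\bf (B)] A band $\cI=[\omega_0-\Omega,\omega_0+\Omega]$. Here $z:=(s-\ri\omega_0)/\Omega$, $f(z):=H(s)$, and $Z$ is the segment from $-\ri$ to $\ri$.
\item[\bf (A)] The axis $\cI=\R$, with $H$ analytic and zero at infinity. Here $z:=1/(s+1)$, $f(z):=(s+1)H(s)$, and $Z$ is the circle $|z-\frac12|=\frac12$. We consider runs in which the maximizers are finite.
\end{enumerate}
Let $R_k$ be the interpolants of $f$ at the images of the $s_j$. In (B), $R_k(z)=H_k(s)$. In (A), $R_k(z)=(s+1)H_k(s)$, as one sees by multiplying the numerator and denominator of $H_k$ by $z^{k-1}$ and $z^k$. In both cases
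\begin{equation}\label{eq:transfer}
 \|H-H_k\|_{\cI}\le\|f-R_k\|_Z ,
\end{equation}
where $\|\cdot\|_Z$ is the supremum norm on $Z$.

Fix $\alpha\in(0,1]$ such that $f$ is analytic near $Z_\alpha:=\{z\mid \dist(z,Z)\le\alpha\}$, and define
\begin{equation}\label{eq:eps}
 \varepsilon_r:=\inf\left\{\frac{\|qf-p\|_{Z_\alpha}}{\|q\|_{Z_\alpha}}\;\middle|\;\deg p\le r-1,\ \deg q\le r,\ q\not\equiv0\right\}.
\end{equation}
Clearly $\varepsilon_r\le\|f-p/q\|_{Z_\alpha}$ for all such $p,q$.

\section{Global Convergence Analysis}\label{sec:global}
Two consecutive interpolants that are not identical agree only at the nodes. As a consequence, if $|f-R_k|<|f-R_{k-1}|$ on a whole contour around $Z$, then $R_k$ has no pole inside. The classical estimate behind convergence in capacity shows that the error falls by a large factor over $r$ steps. We must find one step at which it falls at all points of the contour at once.

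We do this by bisecting the range of indices. A plain bisection loses a factor exponential in $r$ at each of its $\log r$ levels. The first two lemmas avoid this accumulation by using overlapping ranges. They are stated abstractly.

Let $X$ be a set with a distinguished point, at which values are marked by a star. Let $N=2^J$ with $J\ge1$, and let $u_k=(x_k,y_k):X\to\C^2$ for $k=0,\dots,N$. We assume that
\begin{itemize}
\item $y_k$ vanishes nowhere, and $x_k^*\ne0$;
\item each $\Delta_{ab}:=y_ax_b-y_bx_a$ vanishes either nowhere or identically.
\end{itemize}
For $a<b$ let $\xi_{ab},\eta_{ab}\in(0,\infty]$ be the smallest constants with
\[
 |x_a|\le\xi_{ab}|x_b|,\qquad |y_b|\le\eta_{ab}|y_a|\qquad\text{on }X,
\]
and put $\kappa_{ab}:=\xi_{ab}\eta_{ab}$. Furthermore, set
\[
 h_k:=\log\left|\frac{x_k^*}{y_k^*}\right|,\qquad
 t^-_{ab}:=\log\left|\frac{x_b^*}{y_a^*}\right|+\log\xi_{ab},\qquad
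 t^+_{ab}:=\log\left|\frac{x_b^*}{y_a^*}\right|-\log\eta_{ab}.
\]
Evaluation at the distinguished point gives
\begin{equation}\label{eq:levels}
 h_a\le t^-_{ab},\qquad t^+_{ab}\le h_b,\qquad t^+_{ab}-t^-_{ab}=-\log\kappa_{ab}.
\end{equation}
We say that $(a,b)$ \emph{carries} $t\in\R$ \emph{with margin} $m>0$ if $t^-_{ab}+m\le t\le t^+_{ab}-m$. In that case $\kappa_{ab}<1$. This implies $\Delta_{ab}^*\ne0$, so that $\Delta_{ab}$ vanishes nowhere.

Whenever $\Delta_{ab}\not\equiv0$, Cramer's rule gives
\begin{equation}\label{eq:cramer}
 u_k=\frac{\Delta_{kb}}{\Delta_{ab}}\,u_a+\frac{\Delta_{ak}}{\Delta_{ab}}\,u_b .
\end{equation}
We call the two quotients the \emph{coefficients} of $k$ in $(a,b)$. The \emph{oscillation} of a nowhere vanishing function $g$ on $X$ is $\log(\sup|g|/\inf|g|)$, and that of the zero function is $0$.

The first lemma passes from a pair of indices to a pair inside it. It is in the spirit of the avalanche principle for products of $2\times2$ matrices \cite{GS}.

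\begin{lemma}\label{lem:step}
Let $(a,b)$ carry $t$ with margin $m$. Let $a\le a'<b'\le b$ satisfy $h_{a'}\le t-m$ and $h_{b'}\ge t+m$. If the coefficients of $a'$ and $b'$ in $(a,b)$ have oscillation at most $o$, and $m\ge4o+6$, then $(a',b')$ carries $t$ with margin $m/2$.
\end{lemma}
\begin{proof}
Multiplying all $y_k$ by $e^t$ reduces the claim to $t=0$. Multiplying each $u_k$ by its own positive constant changes neither $h_k$, nor $t^\pm_{ab}$, nor any oscillation. So we may assume $\max\{|x_k^*|,|y_k^*|\}=1$. With $\theta:=e^{-m}$, the hypotheses and \eqref{eq:levels} give
\[
 |y_a^*|=|y_{a'}^*|=|x_b^*|=|x_{b'}^*|=1,\qquad
 |x_a^*|,\,|x_{a'}^*|,\,|y_b^*|,\,|y_{b'}^*|,\,\xi_{ab},\,\eta_{ab}\le\theta .
\]
Hence $|\Delta_{b'b}^*|\le2\theta$, while $|\Delta_{ab}^*|$ and $|\Delta_{ab'}^*|$ lie in $[1-\theta^2,1+\theta^2]$. It follows that $u_{b'}=\varphi u_a+\psi u_b$, where
\[
 |\varphi|\le3\theta e^{o},\qquad \tfrac12e^{-o}\le|\psi|\le2e^{o}\qquad\text{on }X .
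\]
Since $12\theta^2e^{2o}\le1$, we obtain
\[
 |y_{b'}|\le5\theta e^{o}|y_a|,\qquad
 |x_{b'}|\ge\left(\tfrac12e^{-o}-3\theta^2e^{o}\right)|x_b|\ge\tfrac14e^{-o}|x_b| .
\]
By symmetry, $|x_{a'}|\le5\theta e^{o}|x_b|$ and $|y_{a'}|\ge\frac14e^{-o}|y_a|$. Thus $\xi_{a'b'}$ and $\eta_{a'b'}$ are at most $20\,\theta e^{2o}\le e^{-m+2o+3}\le e^{-m/2}$. As $|x_{b'}^*/y_{a'}^*|=1$, this is the claim.
\end{proof}

A \emph{cell} of scale $j$ is an interval $[i2^j,(i+1)2^j]\subseteq[0,N]$ with integer $i$. A \emph{window} of scale $j$ is one such cell or the union of two adjacent ones. We identify it with its pair of end points $(a,b)$ together with its scale. For $j\ge1$, its \emph{inner points} are the multiples of $2^{j-1}$ strictly between $a$ and $b$. There are at most three. Let $o$ be the largest oscillation of a coefficient of an inner point in $(a,b)$, with $o:=0$ if $\Delta_{ab}\equiv0$. The \emph{weight} of the window is $w:=4o+6$. Given $\mu>0$, a window of scale $j\ge1$ is \emph{heavy} if $w>2^j\mu$.

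\begin{lemma}\label{lem:select}
Let $w_{\rm tot}$ be the sum of the weights of all heavy windows. If
\[
 -\log\kappa_{0N}>20\mu N+10\,w_{\rm tot},
\]
then $\kappa_{k-1,k}<1$ for some $k\in\{1,\dots,N\}$.
\end{lemma}
\begin{proof}
We first choose a number $t$ by a discrete version of the proof of Sard's theorem. We then follow $t$ through the scales.

\emph{Part 1:} Put $m_j:=2^j\mu$. Call a cell $[k,k']$ of scale $j$ \emph{flat} if $|h_k-h_{k'}|<2m_{j+1}$. We exclude the following values of $t$:
\begin{enumerate}
\item[(a)] those with $|t-h_k|<3m_{j+1}$, where $[k,k']$ is a flat cell of scale $j$ that is maximal under inclusion;
\item[(b)] those with $|t-h_k|<m_1$ for some $0<k<N$;
\item[(c)] for each heavy window $(a,b)$ of weight $w$, those at distance less than $w$ from $t_{ab}^-$, from $t_{ab}^+$, or from $h_k$ for an inner point $k$.
\end{enumerate}
Maximal flat cells have disjoint interiors, so (a) removes a set of measure at most $12\mu N$. Rules (b) and (c) remove at most $4\mu N$ and $10\,w_{\rm tot}$. The numbers carried by $(0,N)$ with margin $m_{J+1}$ form an interval of length $-\log\kappa_{0N}-4\mu N$. By hypothesis, it contains a number $t$ that is not excluded. Fix this $t$.

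\emph{Part 2:} Call an index $k$ \emph{$j$-low} if $h_k\le t-m_{j+1}$, \emph{$j$-high} if $h_k\ge t+m_{j+1}$, and \emph{$j$-near} otherwise. We construct windows $\mathcal W_J\supseteq\dots\supseteq\mathcal W_0$, where $\mathcal W_j$ has scale $j$, such that
\begin{enumerate}
\item[(I)] the left end of $\mathcal W_j$ is $j$-low, its right end is $j$-high, and if it consists of two cells then its midpoint is $j$-near;
\item[(II)] $\mathcal W_j$ carries $t$ with margin $m_j$.
\end{enumerate}
By \eqref{eq:levels} we can take $\mathcal W_J=(0,N)$.

Suppose that $\mathcal W_J,\dots,\mathcal W_j=(a,b)$ have been found and $j\ge1$. Among the multiples of $2^{j-1}$ in $[a,b]$, let $b'$ be the first $(j-1)$-high one, and let $a'$ be the last $(j-1)$-low one before $b'$. Both exist by (I). All multiples of $2^{j-1}$ strictly between $a'$ and $b'$ are $(j-1)$-near.

We claim that there is at most one of these. Otherwise $\mathcal W_j$ contains a cell $K'$ of scale $j-1$ whose ends are both $(j-1)$-near. This cell is flat. Let $K=[k,k']$ be the maximal flat cell containing it, and let $i\ge j-1$ be its scale. Either $K=K'$, or $i\ge j$ and $K$ is one of the cells that make up $\mathcal W_i$. In both cases $k$ is not $i$-high and $k'$ is not $i$-low. Therefore
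\[
 t-3m_{i+1}<h_{k'}-2m_{i+1}<h_k<t+m_{i+1},
\]
contrary to (a). So $\mathcal W_{j-1}:=(a',b')$ is a window of scale $j-1$ that satisfies (I).

If $\mathcal W_j$ is not heavy, then (II) for $\mathcal W_{j-1}$ follows from Lemma~\ref{lem:step} with $m=m_j$. Suppose it is heavy, with weight $w>m_j$. Since $t^-_{ab}<t<t^+_{ab}$, rule (c) shows that it carries $t$ with margin $w$. Moreover, $h_{a'}\le t-w$. This follows from (c) if $a'$ is an inner point, and from \eqref{eq:levels} if $a'=a$. Similarly $h_{b'}\ge t+w$. Now Lemma~\ref{lem:step} with $m=w$ gives (II).

Finally, (b) and (I) force $\mathcal W_0$ to be a single cell $(k-1,k)$. By (II), $\kappa_{k-1,k}<1$.
\end{proof}

We now apply this to rational interpolation. Throughout, put
\[
 \Lambda_r:=\frac{2\log(r+2)}{\alpha}.
\]

\begin{theorem}[A near-best interpolant]\label{thm:near}
There is an absolute constant $c$ with the following property. Let $Z$ be a compact connected subset of the closed unit disc, let $0<\alpha\le1$, and let $f$ be analytic near $Z_\alpha$. Then for all $r\ge1$ and all nodes $z_1,\dots,z_r\in Z$,
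\[
 \min_{0\le k\le r}\|f-R_k\|_Z\le\Lambda_r^{cr}\,\varepsilon_r .
\]
\end{theorem}
\begin{proof}
Let $\varepsilon>\varepsilon_r$, and choose $p,q$ as in \eqref{eq:eps} with $\|qf-p\|_{Z_\alpha}\le\varepsilon\|q\|_{Z_\alpha}$. Put $F_k:=Q_kf-P_k$. If some $F_k$ vanishes identically on $Z_\alpha$, there is nothing to prove. So we assume that each $F_k$ has finitely many zeros there. We add the index $-1$ by setting
\[
 Q_{-1}:=0,\qquad P_{-1}:=-1,\qquad F_{-1}:=1,\qquad \Pi_{-1}:=1 .
\]
For $-1\le i<j\le r$, conditions \eqref{eq:pade} give polynomials $S_{ij}$ with
\begin{equation}\label{eq:det}
 F_iQ_j-F_jQ_i=P_jQ_i-P_iQ_j=\Pi_iS_{ij},\qquad \deg S_{ij}\le j-i-1 .
\end{equation}
Let $N=2^J$ satisfy $r+1\le N\le2r$, and put $\nu(k):=\min\{k-1,r\}$ for $0\le k\le N$. For a contour $\Gamma$ and a number $\delta>0$ to be chosen, we use the lemmas with
\[
 X:=\Gamma\times\{\tau\in\C\mid|\tau|\le1/\delta\},\qquad
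 x_k:=Q_{\nu(k)}(z)+\tau F_{\nu(k)}(z),\qquad y_k:=F_{\nu(k)}(z).
\]
The parameter $\tau$ will serve to bound the error of the selected interpolant. It cancels in $\Delta_{ab}$, which is the polynomial \eqref{eq:det} for $i=\nu(a)$, $j=\nu(b)$, or zero if $\nu(a)=\nu(b)$.

\emph{Part 1: the contour.} We choose $\Gamma$ by an averaging argument of Cartan type. Let $a<k<b$ and $\Delta_{ab}\not\equiv0$. By \eqref{eq:det}, each coefficient of $k$ in $(a,b)$ is a constant times a product of at most
\[
 2(k-a)+(b-k)+(b-a)\le3(b-a)
\]
factors $(z-\zeta)^{\pm1}$. So a window of scale $j$ has at most six coefficients of inner points, with at most $6\cdot2^j$ factors each. There are at most $2N/2^j$ windows of scale $j$. List the points $\zeta$ of all these factors for $1\le j\le J$, with repetitions, and add the zeros of $qQ_r$. The list has at most $72NJ+2r\le74NJ$ entries.

For $0<\rho<\alpha$ let $\Gamma_\rho:=\{z\mid\dist(z,Z)=\rho\}$. The set $Z_\alpha$ has diameter at most $4$. Hence, for $z\in\Gamma_\rho$ and $z'\in Z_\alpha$,
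\begin{equation}\label{eq:chi}
 \log\left|\frac{z'-\zeta}{z-\zeta}\right|\le\chi_\zeta(\rho):=\log\left(1+\frac{4}{|\rho-\dist(\zeta,Z)|}\right).
\end{equation}
Put $\alpha_0:=\alpha/(148J)$ and $\lambda:=\log(1+4/\alpha_0)>6$. The \emph{excess} $\max\{\chi_\zeta(\rho)-\lambda,0\}$ is at most $\log^+\big(\alpha_0/|\rho-\dist(\zeta,Z)|\big)$. So its mean over $\rho\in(0,\alpha)$ is at most $2\alpha_0/\alpha=1/(74J)$. The total excess of the list is therefore at most $N$ for a set of $\rho$ of positive measure.

Fix such a $\rho$ for which $\Gamma:=\Gamma_\rho$ contains no zero of $q$, of $F_k$ or $Q_k$ for $0\le k\le r$, or of a nonzero $S_{ij}$. For the distinguished point of $X$ take any $z\in\Gamma$ and any $\tau$ at which no $x_k$ vanishes. Only finitely many $\tau$ are ruled out. The standing assumptions of the lemmas now hold.

Consider a window of scale $j$ whose factors have total excess $\mathfrak e$. By \eqref{eq:chi} its weight satisfies
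\[
 w\le4(6\cdot2^j\lambda+\mathfrak e)+6\le25\cdot2^j\lambda+4\mathfrak e .
\]
Take $\mu:=50\lambda$. A heavy window then has $w\le w/2+4\mathfrak e$, that is, $w\le8\mathfrak e$. Thus $w_{\rm tot}\le8N$, and
\begin{equation}\label{eq:threshold}
 20\mu N+10\,w_{\rm tot}\le1014\,\lambda N .
\end{equation}

\emph{Part 2: the decrease over $r$ steps.} For $\zeta\in Z$, the map $g\mapsto(g(z)-g(\zeta))/(z-\zeta)$ multiplies $\|g\|_{Z_\alpha}$ by at most $2/\alpha$, by the maximum principle. Apply these maps for $\zeta=z_1,z_1,\dots,z_r,z_r$ in turn to
\[
 qF_r=Q_r(qf-p)+(Q_rp-qP_r).
\]
The left side becomes $qF_r/\Pi_r$. The last term, a polynomial of degree at most $2r-1$, becomes zero. Since $|\Pi_r|\le3^{2r}$ on $Z_\alpha$, we get
\[
 \|qF_r\|_{Z_\alpha}\le(6/\alpha)^{2r}\varepsilon\,\|q\|_{Z_\alpha}\|Q_r\|_{Z_\alpha}.
\]
Now use \eqref{eq:chi} for the zeros of $qQ_r$, together with $6/\alpha\le e^\lambda$. This gives
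\[
 \frac{\max_\Gamma|F_r|}{\min_\Gamma|Q_r|}\le(6/\alpha)^{2r}e^{2r\lambda+N}\varepsilon\le e^{5\lambda N}\varepsilon .
\]
Choose $\delta:=e^{1020\lambda N}\varepsilon$. Then $|x_N|\ge|Q_r|/2$ on $X$. Also $|x_0|\le1/\delta$, $y_0=1$ and $y_N=F_r$. Hence
\[
 \kappa_{0N}\le\frac{2\max_\Gamma|F_r|}{\delta\min_\Gamma|Q_r|}<e^{-1014\lambda N}.
\]
By \eqref{eq:threshold} and Lemma~\ref{lem:select}, $\kappa_{k,k+1}<1$ for some $k\ge0$. In particular $u_k\ne u_{k+1}$. So $k\le r$, $\nu(k)=k-1$ and $\nu(k+1)=k$.

\emph{Part 3: the interpolant $R_k$.} The determinant $\Delta_{k,k+1}$ vanishes nowhere, so $S:=S_{k-1,k}$ is a nonzero constant. A zero of $x_{k+1}$ would be a zero of $x_k$, and thus of $\Delta_{k,k+1}$. Consequently $Q_k+\tau F_k\ne0$ on $\Gamma$ for all $|\tau|\le1/\delta$, which means that
\begin{equation}\label{eq:onGamma}
 |f-R_k|<\delta\qquad\text{on }\Gamma .
\end{equation}
By \eqref{eq:pade} and \eqref{eq:det}, the functions
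\[
 \Psi:=\frac{F_k}{\Pi_{k-1}}\cdot\frac{Q_{k-1}}{S},\qquad 1+\Psi=\frac{F_{k-1}}{\Pi_{k-1}}\cdot\frac{Q_k}{S}
\]
are products of functions analytic near $Z_\alpha$. Taking $\tau=0$ in $\kappa_{k,k+1}<1$ yields $|\Psi|<|1+\Psi|$ on $\Gamma$, that is, $\Real\Psi>-1/2$. The boundary of the open set $G:=\{z\mid\dist(z,Z)<\rho\}$ lies in $\Gamma$. So $\Real\Psi>-1/2$ in $G$ as well, and $Q_k$ has no zero in $G$. The maximum principle and \eqref{eq:onGamma} give $\|f-R_k\|_Z\le\delta$.

Finally, $J\le2\log(r+2)$ and $\Lambda_r\ge2\log3$, so $e^\lambda\le593\Lambda_r\le\Lambda_r^{10}$. As $N\le2r$ and $\varepsilon>\varepsilon_r$ was arbitrary, the theorem holds with $c=20400$.
\end{proof}

We have made no attempt to reduce $c$. Because the nodes in Theorem~\ref{thm:near} are arbitrary, it does not matter that the algorithm chooses them in response to $H$.

\begin{theorem}[Global convergence]\label{thm:global}
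Let $H$ be scalar, assume setting {\rm(A)} or {\rm(B)}, and let $f$ be analytic near $Z_\alpha$. For every run of Algorithm~\ref{alg} and every $r\ge1$,
\[
 0\le\|H\|_{\cI}-\max_{j\le r+1}\sigma(\omega_j)\le2\Lambda_r^{cr}\varepsilon_r .
\]
In particular, the reported values converge to $\|H\|_{\cI}$ if $\liminf_{r\to\infty}(\log r)^c\,\varepsilon_r^{1/r}=0$.
\end{theorem}
\begin{proof}
Put $\delta:=\Lambda_r^{cr}\varepsilon_r$. By Theorem~\ref{thm:near} and \eqref{eq:transfer}, $\|H-H_k\|_{\cI}\le\delta$ for some $0\le k\le r$, where $H_0:=0$. Since $\omega_{k+1}$ maximizes $|H_k(\ri\,\cdot)|$, also when $k=0$,
\[
 \sigma(\omega_{k+1})\ge\|H_k\|_{\cI}-\delta\ge\|H\|_{\cI}-2\delta .
\]
The last assertion follows because the reported values are nondecreasing.
\end{proof}

For a system \eqref{eq:H} the bound can be expressed in terms of the realization. In setting (B), if $D(\ri\omega_0)$ is invertible, put $T:=-\Omega D(\ri\omega_0)^{-1}E$ and $B_0:=D(\ri\omega_0)^{-1}B$. In setting (A), if $E=I$, put $T:=A+I$ and $B_0:=B$. In both cases $f(z)=C(I-zT)^{-1}B_0$. We write $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$ for the singular values of $T$.

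\begin{corollary}\label{cor:rates}
Under the assumptions of Theorem~\ref{thm:global}, let $e_r:=\|H\|_{\cI}-\max_{j\le r+1}\sigma(\omega_j)$ and $\beta>0$.
\begin{enumerate}
\item[\bf (i)] Let $T$ be a matrix or a compact operator such that $I-zT$ is invertible on $Z_\alpha$, and put $M:=\|B_0\|\max_{z\in Z_\alpha}\|C(I-zT)^{-1}\|$. Then
\[
 e_r\le2M\,(2\Lambda_r^{c})^r\prod_{j=1}^r\sigma_j(T).
\]
If $\sigma_j(T)\le\gamma j^{-\beta}$ for all $j$, then $e_r\le M r^{-(\beta-o(1))r}$. The term $o(1)$ depends only on $r,\alpha,\beta,\gamma$, and not on the order of the system.
\item[\bf (ii)] If $f$ is meromorphic in $\C$ of order at most $1/\beta$, then $e_r\le r^{-(\beta-o(1))r}$.
\end{enumerate}
\end{corollary}
\begin{proof}
\textbf{(i)} We follow Moret's analysis of GMRES \cite{Moret}. Run the Arnoldi process for $T$ and $B_0$. If it terminates within $r$ steps, then $\varepsilon_r=0$. Otherwise it yields orthonormal vectors $b_1,\dots,b_{r+1}$, an $r\times r$ Hessenberg matrix $T_r$, and subdiagonal entries $t_j=b_{j+1}^*Tb_j>0$ for $j\le r$. Put $q(z):=\det(I-zT_r)$, and let $p(z)$ be the first entry of the row $\|B_0\|\,C[b_1\cdots b_r]\adj(I-zT_r)$. The Arnoldi relation gives
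\[
 q(z)f(z)-p(z)=\|B_0\|\,z^r\,t_1\cdots t_r\;C(I-zT)^{-1}b_{r+1}.
\]
The product $t_1\cdots t_r$ is the determinant of the triangular matrix $[b_2\cdots b_{r+1}]^*T[b_1\cdots b_r]$. So it is at most $\sigma_1(T)\cdots\sigma_r(T)$. Since $q(0)=1$ and $|z|\le2$ on $Z_\alpha$, we get $\varepsilon_r\le2^rM\prod_{j\le r}\sigma_j(T)$. The rate follows from $r!\ge(r/e)^r$.

\textbf{(ii)} By Hadamard's factorization theorem, $f=f_1/f_2$ with entire functions of order at most $1/\beta$. Their Taylor polynomials $p$ and $q$ of degree $r-1$ approximate them on $Z_\alpha$ with error at most $r^{-(\beta-o(1))r}$. Now use $qf-p=(q-f_2)f-(p-f_1)$ and $\|q\|_{Z_\alpha}\to\|f_2\|_{Z_\alpha}>0$.
\end{proof}

\begin{remark}
The transfer function of a scalar delay system is a quotient of exponential polynomials. So (ii) applies with $\beta=1$ on every bounded band free of poles. This concerns the rational interpolants of Algorithm~\ref{alg}. The projections in \cite{ABMSV} that keep the delay structure give different reduced functions, which we do not analyze.
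\end{remark}

\section{Limits of Global Convergence}\label{sec:limits}
Theorem~\ref{thm:near} provides one good index among the first $r$. We now show that every second index can be bad, at a frequency of our choice. As in Wallin's divergence example \cite{Wal}, we add ever smaller perturbations. Here they are arranged so that the earlier interpolants do not change at all.

Let $\cK:=\{s\mid|s+1|\ge1/4\}\cup\{\infty\}$. A strictly proper rational function is \emph{admissible} if it has no pole in $\cK$. Its \emph{degree} is the degree of its denominator in lowest terms, so the zero function has degree $0$. We write $\Pi_k(s)=\prod_{j\le k}(s-s_j)^2$.

\begin{lemma}\label{lem:peak}
Let $g$ be admissible of degree $d\ge0$. Let $s_1,\dots,s_{d+2}\in\ri\R$, with $s_{d+2}$ different from the others, and let $\delta,L>0$. There are a stable strictly proper $\widehat g$ of degree $d+1$ and an admissible $\widetilde g$ of degree $d+2$ such that
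\begin{enumerate}
\item[\bf (i)] $(\widehat g-g)/\Pi_d$ and $(\widetilde g-\widehat g)/\Pi_{d+1}$ are analytic on $\ri\R$;
\item[\bf (ii)] $|\widehat g|$ attains its maximum over $\ri\R$ only at $s_{d+2}$, and this maximum exceeds $L$;
\item[\bf (iii)] $\|\widetilde g-g\|_{\cK}\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $s_*:=s_{d+2}$, and $g=P/Q$ in lowest terms with $Q$ monic. Since $P$ and $Q$ are coprime, there are polynomials $S,U$ with
\[
 SQ-UP=\Pi_d,\qquad \deg U\le d-1,\qquad \deg S=d .
\]
Choose $\gamma\in\C$ with $|\gamma|>\|g\|_{\ri\R}+L+1$ and $\gamma\,\overline{g(s_*)}\ge0$. Put $a:=\gamma Q(s_*)^2/\Pi_d(s_*)$. For $\epsilon>0$ and $\theta\in[-1,1]$ define
\begin{gather*}
 \zeta:=s_*-\epsilon(1-\ri\theta),\qquad \ell(s):=s-\zeta-\epsilon a\,U(\zeta)/Q(\zeta),\\
 \widehat P:=\ell P+\epsilon aS,\qquad \widehat Q:=\ell Q+\epsilon aU,\qquad \widehat g:=\widehat P/\widehat Q .
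\end{gather*}
All limits below are for $\epsilon\to0$ and are uniform in $\theta$. We have $\widehat Q(\zeta)=0$, so $\widehat Q=(s-\zeta)Q_\epsilon$ with $Q_\epsilon$ monic and $Q_\epsilon\to Q$. Thus $\widehat g$ is stable for small $\epsilon$. Moreover,
\begin{equation}\label{eq:w1}
 \widehat PQ-P\widehat Q=\epsilon a\Pi_d,\qquad\text{so}\qquad
 \widehat g=g+\frac{\epsilon}{s-\zeta}\cdot\frac{a\Pi_d}{QQ_\epsilon}.
\end{equation}
The last factor tends to $a\Pi_d/Q^2$, uniformly on $\ri\R$ and near $s_*$. This limit is bounded on $\ri\R$ and equals $\gamma$ at $s_*$. Hence
\[
 |\widehat g(s_*+\ri\epsilon y)|^2\longrightarrow\left|g(s_*)+\frac{\gamma}{1+\ri(y-\theta)}\right|^2=|g(s_*)|^2+\frac{2|\gamma g(s_*)|+|\gamma|^2}{1+(y-\theta)^2},
\]
locally uniformly in $y\in\R$ and together with two derivatives. The limit has a unique, nondegenerate maximum at $y=\theta$, of value at least $|\gamma|^2$. By \eqref{eq:w1} there is a $Y$, independent of small $\epsilon$, such that $|\widehat g(s_*+\ri\epsilon y)|\le\|g\|_{\ri\R}+1$ for $|y|\ge Y$.

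For small $\epsilon$ there is therefore a unique global maximizer $y_\epsilon(\theta)$. It depends continuously on $\theta$, and $y_\epsilon(\theta)-\theta\to0$. By the intermediate value theorem we can choose $\theta$ so that $y_\epsilon(\theta)=0$. This proves (ii).

The next step removes the peak. Put $a':=(s_*+1)^2/(s_*-s_{d+1})^2\ne0$, and let $\ell'$ be the polynomial of degree at most one with $(s-s_*)\ell'+a'(s-s_{d+1})^2=(s+1)^2$. Define
\[
 (\widetilde P,\widetilde Q):=\ell'\,(\widehat P,\widehat Q)+a'(s-s_{d+1})^2(P,Q),\qquad \widetilde g:=\widetilde P/\widetilde Q .
\]
Then $(\widetilde P,\widetilde Q)\to(s+1)^2(P,Q)$. So for small $\epsilon$ the polynomial $\widetilde Q$ has degree $d+2$ and no zero in $\cK$, and (iii) holds. Finally,
\[
 \widetilde P\widehat Q-\widehat P\widetilde Q=-\epsilon aa'\Pi_{d+1}.
\]
This identity and \eqref{eq:w1} give (i). They also show that both new fractions are in lowest terms, because a common zero would have to lie on $\ri\R$.
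\end{proof}

For two inputs and two outputs, \cite[Algorithm 1]{ABMSV} projects onto the spans of the columns of $D(\ri\omega_j)^{-1}B$ and of $(CD(\ri\omega_j)^{-1})^*$, $j\le r$. It then maximizes $\|H_r(\ri\omega)\|_2$ over the whole axis. The next theorem is about that algorithm, without any modification.

\begin{theorem}[Any frequencies are possible]\label{thm:any}
Let $\omega_1,\omega_2,\dots$ be distinct real numbers, and let $\delta_0,\delta_1,\dots>0$. There is an exponentially stable system with $E=I$, bounded operators $A,B,C$, and transfer function $H=\diag(g^{(1)},g^{(2)})$ such that
\begin{enumerate}
\item[\bf (i)] $\|H-\diag(1/(s+1),0)\|_{\cH_\infty}\le\delta_0$;
\item[\bf (ii)] for each $r\ge1$, each $g^{(i)}$ is within $\delta_r$ on $\cK$ of an admissible function of degree at most $r$;
\item[\bf (iii)] started at $\omega_1$, the method of \cite{ABMSV} generates exactly $\omega_2,\omega_3,\dots$. All reduced systems are stable and minimal, all maximizers are unique, and $\|H_r\|_{\cH_\infty}\to\infty$.
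\end{enumerate}
For each $r$ there is also a stable system of order $2r+1$ that satisfies {\rm(i)} and on which the first $r+1$ frequencies are $\omega_1,\dots,\omega_{r+1}$.
\end{theorem}
\begin{proof}
Let $s_j:=\ri\omega_j$. Start from $g^{(1)}_1:=1/(s+1)$ and $g^{(2)}_0:=0$. Apply Lemma~\ref{lem:peak} repeatedly, with $L=d+3$, to obtain $g^{(i)}_{d+1}:=\widehat g$ and $g^{(i)}_{d+2}:=\widetilde g$ from $g^{(i)}_d$. Here $d$ is odd for $i=1$ and even for $i=2$. Choose the tolerances so that those used from degree $d$ on add up to at most $\min\{1/10,\delta_0,\delta_d,\delta_{d+1}\}$. The admissible members of each sequence then converge uniformly on $\cK$ to a function $g^{(i)}$, and (i) and (ii) hold. By Lemma~\ref{lem:peak}(i), $g^{(i)}$ and $g^{(i)}_r$ have the same values and first derivatives at $s_1,\dots,s_r$.

Each limit has an expansion $\sum_{j\ge0}c_j(s+1)^{-j-1}$ with $c_j=O(4^{-j})$. It is realized on $\ell^2$ by $A=-I+\frac12\mathcal S$, where $\mathcal S$ is the forward shift, $B=(1,0,0,\dots)$, and $Cx=\sum_j2^jc_jx_j$. We take the direct sum of the two realizations. The projection spaces then split, so each channel is reduced separately.

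For a channel with transfer function $g$, use the bases $D(s_k)^{-1}B$ and $(CD(s_j)^{-1})^*$, $j,k\le r$. The reduced input and output vectors have entries $g(s_j)$. The reduced pencil has the Loewner form \cite{MA}
\[
 CD(s_j)^{-1}D(s)D(s_k)^{-1}B=g(s_j)-(s-s_k)\,g[s_j,s_k],
\]
where $g[\cdot,\cdot]$ is the divided difference. So the reduced system is the same as the one obtained by projecting a minimal realization of $g^{(i)}_r$. That realization has order $r$, and its two basis matrices are invertible by controllability and observability. Hence the reduced system is minimal, and
\[
 H_r=\diag\big(g^{(1)}_r,g^{(2)}_r\big).
\]
One of the two entries is bounded by $11/10$ on the axis. The modulus of the other exceeds $r+2$ at its unique maximizer $s_{r+1}$. Now (iii) follows by induction on $r$.

For the last assertion, take from each sequence the admissible member of degree $r$ or $r+1$. The direct sum of their minimal realizations has order $2r+1$ and the same reduced functions $H_1,\dots,H_r$.
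\end{proof}

By (ii), each entry on its own satisfies the assumptions of Theorem~\ref{thm:global} in setting (A), with $\alpha=1$ and $\varepsilon_r\le\delta_r$. Now take $\delta_0=1/10$ and $\omega_j=10+1/j$. The iterates converge, and every sampled value is below $1/5$, while $\|H\|_{\cH_\infty}\ge9/10$. So no decay of the rational approximation errors, however fast, guarantees convergence to the norm for two inputs and two outputs.

With a single channel, the construction controls half of the iterates.

\begin{corollary}\label{cor:last}
Let $\omega_1,\omega_3,\omega_5,\dots$ be distinct real numbers of modulus at least one, and let $\delta_1,\delta_2,\dots>0$. There is a scalar $H$ with $\|H-1/(s+1)\|_{\cH_\infty}\le1/10$ and $\varepsilon_r\le\delta_r$ in setting {\rm(A)} for which a run of Algorithm~\ref{alg} has these odd-numbered frequencies. In this run $\limsup_r\|H_r\|_{\R}=\infty$, and $\sigma(\omega_r)$ does not converge to $\|H\|_{\R}$.
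\end{corollary}
\begin{proof}
Construct $H:=g^{(1)}$ as before. This time, once $g^{(1)}_d$ is known for odd $d$, define $\omega_{d+1}$ to be a maximizer of $|g^{(1)}_d(\ri\,\cdot)|$. Since $1/\sqrt2+1/10<9/10$, we have $|\omega_{d+1}|<1$. So $\omega_{d+2}$ differs from all earlier frequencies, and Lemma~\ref{lem:peak} applies. By uniqueness of the interpolants, $H_r=g^{(1)}_r$ for all $r$. For odd $r$ we have $\sigma(\omega_r)\le1/\sqrt2+1/10$, whereas $\|H\|_{\R}\ge9/10$.
\end{proof}

\section{Concluding Remarks}
For one input and one output, and under a sufficiently fast decay of the rational approximation errors, the greedy method in exact arithmetic is a global method. Neither a lower peak nor spurious peaks can keep its best sampled value away from the norm. A run that ends at a lower peak has been stopped too early, or has met an exactly repeated frequency without raising the order of interpolation. For two inputs and two outputs, spurious peaks can dictate the whole run.

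The positive result has clear limits. The constant $c$ is far too large to predict iteration counts, and the theorem gives no practical stopping rule. It says nothing about rounding errors, and we report no numerical experiments. We have not determined the smallest factor that can replace $\Lambda_r^{cr}$. The theorem also leaves out the whole axis when $H$ is singular at infinity, as well as systems with one input and several outputs.

\begin{thebibliography}{99}
\bibitem{ABMSV} N.~Aliyev, P.~Benner, E.~Mengi, P.~Schwerdtner, and M.~Voigt. Large-scale computation of $\cL_\infty$-norms by a greedy subspace method. \emph{SIAM J. Matrix Anal. Appl.}, 38:1496--1516, 2017. arXiv:1705.10086.
\bibitem{ABMV} N.~Aliyev, P.~Benner, E.~Mengi, and M.~Voigt. A subspace framework for $\cH_\infty$-norm minimization. \emph{SIAM J. Matrix Anal. Appl.}, 41, 2020. arXiv:1905.04208.
\bibitem{BDZ} B.~Beckermann, M.~Derevyagin, and A.~Zhedanov. The linear pencil approach to rational interpolation. \emph{J. Approx. Theory}, 162, 2010. arXiv:0908.3381.
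\bibitem{Binev} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. \emph{SIAM J. Math. Anal.}, 43, 2011.
\bibitem{BB} S.~Boyd and V.~Balakrishnan. A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm. \emph{Systems Control Lett.}, 15, 1990.
\bibitem{BS} N.~A. Bruinsma and M.~Steinbuch. A fast algorithm to compute the $H_\infty$-norm of a transfer function matrix. \emph{Systems Control Lett.}, 14, 1990.
\bibitem{Buffa} A.~Buffa, Y.~Maday, A.~T. Patera, C.~Prud'homme, and G.~Turinici. A priori convergence of the greedy algorithm for the parametrized reduced basis method. \emph{ESAIM Math. Model. Numer. Anal.}, 46, 2012.
\bibitem{Bus} V.~I. Buslaev. On the Baker--Gammel--Wills conjecture in the theory of Pad\'e approximants. \emph{Sb. Math.}, 193:811--823, 2002.
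\bibitem{GS} M.~Goldstein and W.~Schlag. H\"older continuity of the integrated density of states for quasi-periodic Schr\"odinger equations and averages of shifts of subharmonic functions. \emph{Ann. of Math.}, 154, 2001.
\bibitem{GPS} A.~Greenbaum, V.~Pt\'ak, and Z.~Strako\v{s}. Any nonincreasing convergence curve is possible for GMRES. \emph{SIAM J. Matrix Anal. Appl.}, 17, 1996.
\bibitem{Grimme} E.~J. Grimme. \emph{Krylov Projection Methods for Model Reduction}. PhD thesis, University of Illinois at Urbana-Champaign, 1997.
\bibitem{KMMM} F.~Kangal, K.~Meerbergen, E.~Mengi, and W.~Michiels. A subspace method for large-scale eigenvalue optimization. \emph{SIAM J. Matrix Anal. Appl.}, 39, 2018.
\bibitem{Lub83} D.~S. Lubinsky. Divergence of complex rational approximations. \emph{Pacific J. Math.}, 108, 1983.
\bibitem{Lub03} D.~S. Lubinsky. Rogers--Ramanujan and the Baker--Gammel--Wills (Pad\'e) conjecture. \emph{Ann. of Math.}, 157:847--889, 2003.
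\bibitem{Lub18} D.~S. Lubinsky. Exact interpolation, spurious poles, and uniform convergence of multipoint Pad\'e approximants. \emph{Mat. Sb.}, 209(3):150--167, 2018.
\bibitem{Lub19} D.~S. Lubinsky. On uniform convergence of diagonal multipoint Pad\'e approximants for entire functions. \emph{Constr. Approx.}, 49, 2019.
\bibitem{MA} A.~J. Mayo and A.~C. Antoulas. A framework for the solution of the generalized realization problem. \emph{Linear Algebra Appl.}, 425, 2007.
\bibitem{Moret} I.~Moret. A note on the superlinear convergence of GMRES. \emph{SIAM J. Numer. Anal.}, 34, 1997.
\bibitem{Nut} J.~Nuttall. The convergence of Pad\'e approximants of meromorphic functions. \emph{J. Math. Anal. Appl.}, 31, 1970.
\bibitem{Pom} Ch.~Pommerenke. Pad\'e approximants and convergence in capacity. \emph{J. Math. Anal. Appl.}, 41, 1973.
\bibitem{SMV} P.~Schwerdtner, E.~Mengi, and M.~Voigt. Certifying global optimality for the $\cL_\infty$-norm computation of large-scale descriptor systems. \emph{IFAC-PapersOnLine}, 53(2), 2020.
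\bibitem{SV} P.~Schwerdtner and M.~Voigt. Computation of the $\cL_\infty$-norm using rational interpolation. \emph{IFAC-PapersOnLine}, 51(25), 2018.
\bibitem{Wal} H.~Wallin. The convergence of Pad\'e approximants and the size of the power series coefficients. \emph{Applicable Anal.}, 4, 1974.
\end{thebibliography}

\end{document}
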